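# Thompson Sampling Is Optimal in Non-Stationary Latent Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In a non-stationary latent bandit, the rewards of $K$ arms depend on an observed context and on a hidden state that takes $m$ values and changes over time. Hong et al. (2020b) bounded the Bayes regret of model-based Thompson sampling by $O(n^{2/3}\sqrt{mL\log n})$, where $n$ is the horizon and $L$ bounds the expected number of stationary segments. Later information-theoretic analyses give a square-root rate, up to a logarithm of the segment length. We prove that the unmodified algorithm has regret $O(\sqrt{mnL})$, with no logarithmic factor. This is optimal for $K\ge m$, and for $K<m$ the bound improves to $O(\sqrt{KnL\log(em/K)})$. The result holds for any exogenous contexts, any law of the state sequence, and any rewards with bounded means and variances. For uncertain reward models and a finite context set $\mathcal X$, we prove an $O(\sqrt{K|\mathcal X|nL})$ bound under every prior. Our main tool is a potential that depends on the distribution of the posterior rather than on its realized value.

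## 1 Introduction

A recommender system rarely knows what its user wants at the moment, and what the user wants changes. The *non-stationary latent bandit* of Hong et al. (2020b) models this with a hidden state that evolves randomly and determines the rewards. Their algorithms, mTS and umTS, are forms of Thompson sampling (TS; Thompson, 1933). They sample a state from the posterior and act as if it were the true one.

For $m$ states and a change probability of at most $p$, Hong et al. (2020b) show that mTS has Bayes regret $O(n^{2/3}\sqrt{m\tilde L\log n})$, where $\tilde L=1+pn$. The best improvement that we know of comes from the entropy-rate analysis of Min and Russo (2023). With the lifted information ratio of Neu et al. (2022), it gives $O(\sqrt{\kappa n\tilde L\log(emn/\tilde L)})$, where $\kappa=\min\{K,m\}$. An entropy bound cannot avoid this logarithm, because about $\log(mn/\tilde L)$ nats are needed to describe the time and destination of each change.

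We show that TS does not pay for learning when the changes occur. If $K\ge m$, which is the regime of Hong et al. (2020b), it pays no logarithm at all.

| | $K\ge m$ | $K<m$ |
|---|---|---|
| Hong et al. (2020b) | $n^{2/3}\sqrt{m\tilde L\log n}$ | not considered |
| Entropy-rate analysis | $\sqrt{mn\tilde L\log(emn/\tilde L)}$ | $\sqrt{Kn\tilde L\log(emn/\tilde L)}$ |
| **Theorem 1** | $\sqrt{mn\tilde L}$ | $\sqrt{Kn\tilde L\log(em/K)}$ |
| Lower bound (Theorem 3), when below $n$ | $\sqrt{mn\tilde L}$ | $\sqrt{Kn\tilde L\log m/\log K}$ |

We also treat uncertain reward models. The bound of Hong et al. (2020b) for umTS has two terms that are linear in $n$. For finitely many contexts, we give a bound with neither linear terms nor logarithms.

Section 2 describes the setting and Section 3 recalls the algorithms. Section 4 presents our potential and regret bounds. Section 5 discusses related work and Section 6 concludes. The proofs are in Appendix A.

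## 2 Setting

The arms are $\mathcal A=[K]$, the contexts are $\mathcal X$, and the latent states are $\mathcal S$. We write $m=|\mathcal S|$ and $\kappa=\min\{K,m\}$. In round $t\in[n]$, the agent sees $X_t$, pulls $A_t$, and receives a fresh draw $R_t\sim P(\cdot\mid A_t,X_t,S_t;\theta_*)$ with mean $\mu(A_t,X_t,S_t;\theta_*)$. The history $\mathcal H_t$ contains the contexts, arms and rewards before round $t$.

**Rewards.** The means lie in $[0,1]$ and the variances are at most $\sigma^2$. We set $\nu=\sqrt{1+\sigma^2}$. This includes $\sigma^2$-sub-Gaussian rewards.

**Contexts.** As in the graphical model of Hong et al. (2020b), the contexts are *exogenous*. That is, $X_{1:n}$ is independent of the states, the model, the reward noise and the agent's randomization. It is otherwise arbitrary, and may be any fixed sequence.

**States.** The sequence $S_{1:n}$ is drawn before the interaction from a known law. Its expected number of stationary segments is
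$$\bar L=1+\sum_{t=1}^{n-1}\mathbb P(S_{t+1}\ne S_t).$$
For a Markov chain with transition matrix $\phi_*$ and $p=1-\min_sP(s\mid s;\phi_*)$, we have $\bar L\le\tilde L=1+pn$. If $\phi_*$ is drawn from a prior, then $\bar L\le 1+n\,\mathbb E[p]$. We do not use the Markov property.

The Bayes regret is
$$\mathcal{BR}(n)=\mathbb E\sum_{t=1}^n\Big(\max_a\mu(a,X_t,S_t;\theta_*)-\mu(A_t,X_t,S_t;\theta_*)\Big).$$
The expectation includes the model when the model is random.

We write $\mathbb E[Z;E]=\mathbb E[Z\mathbf 1_E]$, and $a\lesssim b$ if $a\le Cb$ for a universal constant $C$. Logarithms are natural.

## 3 Model-Based Thompson Sampling

Both algorithms are due to Hong et al. (2020b). Ties between arms go to the smallest index.

### 3.1 Known Models

When $\theta_*$ is known, mTS computes $q_t(s)=\mathbb P(S_t=s\mid\mathcal H_t)$, samples $B_t\sim q_t$, and pulls $a_t(B_t)$, where
$$a_t(s)=\arg\max_a\mu(a,X_t,s;\theta_*).$$
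For a Markov chain, $q_t$ is the usual forward filter.

### 3.2 Uncertain Models

When the model is drawn from a known prior, umTS samples $(B_t,\theta)$ from the posterior of $(S_t,\theta_*)$ given $\mathcal H_t$. It then pulls $\arg\max_a\mu(a,X_t,B_t;\theta)$. Like Hong et al. (2020b), we analyze exact posterior sampling.

## 4 Analysis

Conditioning on $X_{1:n}$ does not change the posteriors, so we treat the contexts as fixed in all upper bounds. In the lemmas and upper bound proofs, we also divide the rewards by $\nu$. All conditional second moments are then at most $1$. Let
$$r=m/\kappa,\qquad \ell=3+\log r,\qquad \lambda=1+\log m,\qquad \eta_0=1/(m\lambda).$$

### 4.1 A Potential on Distributions

An entropy potential pays equally for each dyadic scale that a posterior probability can occupy, and the number of scales grows with the segment length. Our potential concentrates on about $\ell$ scales and selects them from the distribution of the posterior. Define $f$ on $[0,\infty)$ by
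$$f(0)=0,\qquad f'(z)=\int_z^\infty w(y)\,dy,\qquad w(y)=\frac1{(1+y)\sqrt{1+y/r}}.$$
Splitting the integral at $1$ and $r$ gives $0\le f'\le\ell$. For a bounded random variable $U\ge0$, let
$$\Psi(U)=\sup_{v>0}\big\{\mathbb E[v f(U/v)]-4v\big\}.$$
This number depends only on the law of $U$. Since $0\le f'\le \ell$,
$$0\le\Psi(U)\le\ell\,\mathbb EU,\qquad \Psi(U')\le\Psi(U)+\ell\,\mathbb E(U'-U)_+.\tag{1}$$

In the next lemma, $U$ and $W$ stand for a capped posterior probability before and after an observation. The variable $Y$ bounds its upward drift, and $G$ measures the information gained.

**Lemma 1.** *Let $U,W\ge0$ be bounded, let $Y,G\ge0$ be integrable, and let $0\le\beta\le1$. Suppose that $U,Y,G,\beta$ are $\mathcal F$-measurable and*
$$\mathbb E[W-U\mid\mathcal F]\le Y,\qquad \mathbb E[2\sqrt{UW}-2U\mid\mathcal F]\le Y-G.\tag{2}$$
*Then*
$$\Big(\mathbb E\big[\sqrt{\beta G};\,U\ge\tfrac12\mathbb EU\big]\Big)^2\lesssim\Big(\mathbb E\beta+\frac1r\Big)\big(\Psi(U)-\Psi(W)+2\ell\,\mathbb EY\big).$$

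### 4.2 Regret Decomposition

Let $M_t(b,s)=\mu(a_t(b),X_t,s;\theta_*)$ be the mean reward of acting for state $b$ when the state is $s$. This matrix is deterministic. Define
$$\bar M_t(b)=\sum_sq_t(s)M_t(b,s),\qquad \Delta_t(s)=M_t(s,s)-\bar M_t(s).$$
Given $\mathcal H_t$, the states $S_t$ and $B_t$ are independent with law $q_t$. This gives the following identity, as in Russo and Van Roy (2016).

**Proposition 1.** *For mTS, $\mathcal{BR}(n)=\sum_{t}\sum_s\mathbb E[q_t(s)\Delta_t(s)]$.*

For an interval $Z\subseteq[0,1]$, let
$$\mathcal B(Z)=\sum_t\sum_s\mathbb E\big[q_t(s)|\Delta_t(s)|;\ q_t(s)\in Z\big].$$
Lemma 1 controls the regret incurred while a capped posterior probability is above half of its mean. If $\Delta_t(s)$ were deterministic, this would account for at least half of the capped regret. We use this observation for two of the following three ranges.

**Step 1: Large probabilities.** A truncated entropy handles $q_t(s)\ge1/m$.

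**Step 2: Small probabilities.** For $q_t(s)<\eta_0$, we condition on the true state over a dyadic interval of time. This makes $\Delta_t(s)$ nearly deterministic. Conditioning adds drift to the posterior, but the drift is small in this range.

**Step 3: Intermediate probabilities.** Between $\eta_0$ and $1/m$, conditioning is too expensive. We instead compare two independent runs of mTS. Their gaps must nearly agree on the states that both consider plausible, unless one of the runs is gaining much information.

Steps 2 and 3 rely on the contexts being exogenous.

### 4.3 Regret Bounds

The three steps give the three parts of the next lemma.

**Lemma 2.** *For mTS:*

*(a) $\mathcal B([\eta,1])\lesssim\sqrt{\kappa n\bar L\,(2+\log(1/(\kappa\eta)))}$ for every $0<\eta\le1/\kappa$;*

*(b) $\mathcal B([0,\eta_0))\lesssim\sqrt{\kappa\ell n\bar L}$;*

*(c) $\mathcal B([\eta_0,1/m))\lesssim\sqrt{(\kappa\ell+m/\lambda)\,n\bar L}$.*

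Combining them yields our main result.

**Theorem 1.** *For a known reward model, any exogenous contexts, and any law of $S_{1:n}$, the Bayes regret of mTS satisfies*
$$\mathcal{BR}(n)\lesssim\nu\sqrt{\kappa\,n\bar L\,\log(em/\kappa)}\ \le\ \nu\sqrt{m\,n\bar L}.$$

For a Markov chain, the regret is therefore $O(\nu\sqrt{mn}+\nu n\sqrt{mp})$. The long-run regret per round is $O(\nu\sqrt{mp})$, compared with $O(\nu\sqrt{mp\log(m/p)})$ from the entropy rate.

Theorem 1 also covers umTS when only the transitions are uncertain, because $S_{1:n}$ is then a mixture of Markov chains. If $\theta_*$ lies in a finite set $\Theta$, the theorem applies to the state $(S_t,\theta_*)$, with $m|\Theta|$ in place of $m$. For general priors, a different potential gives the next result.

**Theorem 2.** *Let $\mathcal X$ be finite. For any joint prior on $(\theta_*,S_{1:n})$, the Bayes regret of umTS satisfies*
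$$\mathcal{BR}(n)\lesssim\nu\sqrt{K|\mathcal X|\,n\bar L}.$$

The corresponding bound of Hong et al. (2020b) contains $\varepsilon n+\delta n$, where the prior determines the mean rewards to within $\varepsilon$ with probability $1-\delta$. Theorem 2 needs no such accuracy and does not depend on $m$. Their bound can still be smaller if the prior is very accurate and $K|\mathcal X|$ is large.

A standard construction shows that these rates are tight.

**Theorem 3.** *Let $K,m\ge2$, $p\in[0,1]$ and $\tilde L=1+pn$. Let $d\ge1$ be an integer with $\kappa^d\le m$. There is a known model with $d$ contexts, unit-variance Gaussian rewards, and Markov states with change probability at most $p$, in which every algorithm has*
$$\mathcal{BR}(n)\ge\tfrac1{12}\min\Big\{n,\sqrt{\kappa d\,n\tilde L}\Big\}.$$

Take $\sigma=1$ and note that the regret never exceeds $n$. For $K\ge m$, the worst-case Bayes regret of mTS and that of the best algorithm are both
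$$\Theta\big(\min\{n,\sqrt{mn(1+pn)}\}\big).$$
For $K<m$, Theorem 1 is tight in $n$ and $p$, and within $O(\sqrt{\log K})$ of the lower bound. Theorem 2 is tight when $m\ge K^{|\mathcal X|}$.

## 5 Related Work

**Non-stationary Bandits.** Exp3.S (Auer et al., 2002) and its contextual version Exp4.S (Luo et al., 2018) have square-root switching regret with a logarithm of the horizon. Zhang (2026) adapts to an unknown number of switches at the cost of further logarithms. These guarantees hold for each reward sequence, whereas ours are Bayesian.

The closest work is that of Min and Russo (2023), who bound the regret of TS through the entropy of the optimal action process. Song et al. (2026) obtain the same order for a variant of information-directed sampling. These bounds can be smaller than ours on particular instances, for example when the state changes often but the optimal action does not. Our improvement is in the worst case for given $K$, $m$, $n$ and $\bar L$.

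**Latent Bandits.** Maillard and Mannor (2014) and Hong et al. (2020a) study a fixed latent state. Zhou et al. (2021) and Li and Stoltz (2026) learn hidden Markov models online. They compete with policies that do not observe the state, while our benchmark observes it.

**Analyses of Thompson Sampling.** Bubeck and Liu (2013) proved an $O(\sqrt{Kn})$ Bayes regret bound for stationary bandits, which Theorem 2 extends to changing states. Step 1 follows the information-ratio method of Russo and Van Roy (2016) and Neu et al. (2022). Replacing entropy by a more curved potential is an idea from Lattimore and Szepesvári (2019) and Bubeck and Sellke (2020). The factor $K\log(m/K)$ appears in Kale (2014) for bandits with expert advice. Dyadic covers of time, used in Step 2, are standard in adaptive online learning (Daniely et al., 2015). Theorem 3 combines the constructions of Auer et al. (2002) and Agarwal et al. (2012) with random restarts. To our knowledge, the potential $\Psi$, the two-run argument, and the potential behind Theorem 2 are new.

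## 6 Conclusions

With at least as many arms as states, model-based Thompson sampling attains the optimal worst-case Bayes regret in non-stationary latent bandits, up to a constant. It needs no restarts, windows or tuning. We have not optimized the constants, and our upper and lower bounds can differ by $O(\sqrt{\log K})$ when $K<m$. Our results do not cover reward priors of infinite support together with infinitely many contexts.

## A Proofs

We use three elementary facts. Let $H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$, and recall that $H^2(P,P')\le\mathrm{KL}(P\|P')$.

**Proposition 2.**

*(i) Let $P,P'$ be laws of an arm and its reward, with the same arm marginal $\rho$. Suppose that their conditional reward means are $u_a,u'_a$ and their conditional second moments are at most $1$. Then $\sum_a\rho(a)(u_a-u_a')^2\le4H^2(P,P')$.*

*(ii) Let $F$ be concave and $C^2$ on $[0,\infty)$, with $|F''|$ nonincreasing. For all $u,u'\ge0$,*
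$$F(u')\le F(u)+F'(u)(u'-u)-\tfrac12u|F''(2u)|(\sqrt{u'}-\sqrt u)^2.$$

*(iii) If $\xi$ is bounded and $\xi\le\gamma$ for some $\gamma>0$, then $\mathbb E_Q\xi\le\mathbb E_P\xi+\mathbb E_P\xi^2/\gamma+\gamma\,\mathrm{KL}(Q\|P)$.*

*Proof.* (i) Write $u_a-u_a'=\int y(\sqrt{dP_a}+\sqrt{dP'_a})(\sqrt{dP_a}-\sqrt{dP'_a})$. By Cauchy–Schwarz, its square is at most $4H^2(P_a,P_a')$. Average over $a\sim\rho$.

(ii) Let $B(u')=F(u)+F'(u)(u'-u)-F(u')$. The case $u=0$ is concavity. For $u'\le2u$, Taylor's theorem gives $B(u')\ge\frac12|F''(2u)|(u'-u)^2$, and $(u'-u)^2\ge u(\sqrt{u'}-\sqrt u)^2$. For $u'>2u$, convexity of $B$ gives
$$B(u')\ge\frac{u'-u}{u}B(2u)\ge\tfrac12u|F''(2u)|(u'-u),$$
and $u'-u\ge(\sqrt{u'}-\sqrt u)^2$.

(iii) The Donsker–Varadhan inequality states that $\mathbb E_Q\xi\le\gamma\log\mathbb E_Pe^{\xi/\gamma}+\gamma\mathrm{KL}(Q\|P)$. Apply $e^y\le1+y+y^2$ for $y\le1$, and then $\log(1+y)\le y$. ∎

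### A.1 Proof of Lemma 1

Let $f_v(u)=vf(u/v)$. It is concave, with $0\le f_v'\le\ell$. By the first condition in (2), for all $v>0$,
$$\mathbb Ef_v(W)\le\mathbb Ef_v(U)+\ell\,\mathbb EY.\tag{3}$$
Hence $\Psi(U)-\Psi(W)+2\ell\,\mathbb EY\ge\ell\,\mathbb EY$.

Suppose first that $\mathbb EY\ge2\mathbb EU$. The second condition in (2) gives $G\le Y+2U$, so $\mathbb EG\le2\mathbb EY$. The lemma then follows from Cauchy–Schwarz. From now on, $\mathbb EY<2\mathbb EU$.

*Choice of scale.* Let $V=(U+W)/2$, so that $0<\mathbb EV\le2\mathbb EU$. Concavity and (3) give $\mathbb Ef_v(V)\ge\mathbb Ef_v(W)-\frac\ell2\mathbb EY$ for all $v$. Thus
$$\Psi(W)\le\Psi(V)+\tfrac\ell2\mathbb EY.\tag{4}$$
Define
$$g(z)=f(z)-zf'(z)=\int_0^zyw(y)\,dy.$$
This function is increasing and unbounded, and $g(z)\le z$. The derivative of $v\mapsto\mathbb Ef_v(V)-4v$ is $\mathbb Eg(V/v)-4$, which decreases continuously from $+\infty$ to $-4$. So the supremum defining $\Psi(V)$ is attained at some $v$ with
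$$\mathbb Eg(V/v)=4,\qquad\text{and hence}\qquad v\le\tfrac14\mathbb EV\le\tfrac12\mathbb EU.\tag{5}$$
Fix this $v$. Put $z=U/v$ and $k=zw(2z)=U|f_v''(2U)|$. Since $w$ is decreasing, $k\le\int_z^{2z}w\le f'(z)$.

*Decrease of the potential.* Let $D=(\sqrt W-\sqrt U)^2$. We have $V-U=(W-U)/2$ and $\sqrt V+\sqrt U\le2(\sqrt W+\sqrt U)$. Therefore $(\sqrt V-\sqrt U)^2\ge D/16$, and Proposition 2(ii) gives
$$f_v(V)\le f_v(U)+\tfrac12f'(z)(W-U)-\tfrac1{32}kD.$$
Let $Y_0=Y-\mathbb E[W-U\mid\mathcal F]\ge0$. By (2),
$$Y_0+\mathbb E[D\mid\mathcal F]=Y-\mathbb E[2\sqrt{UW}-2U\mid\mathcal F]\ge G.$$
Using $k\le f'(z)\le\ell$, we obtain
$$\mathbb E[f_v(V)\mid\mathcal F]\le f_v(U)+\tfrac\ell2Y-\tfrac k2Y_0-\tfrac k{32}\mathbb E[D\mid\mathcal F]\le f_v(U)+\tfrac\ell2Y-\tfrac1{32}kG.$$
Take expectations, subtract $4v$, and use (4). This gives
$$\mathbb E[kG]\le32\big(\Psi(U)-\Psi(W)+\ell\,\mathbb EY\big).\tag{6}$$

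*Removing the weight $k$.* For $z\ge1$ we have $1/k\le3\sqrt{1+2z/r}$. This is at most $9$ if $z\le4r$, and at most $\frac92\sqrt{z/r}$ if $z>4r$. In the latter case, $V\ge U/2$ gives
$$g(V/v)\ge\int_{z/4}^{z/2}\frac y{1+y}\,\frac{dy}{\sqrt{1+y/r}}\ge\frac z4\cdot\frac12\cdot\sqrt{\frac rz}=\frac r8\sqrt{\frac zr}.$$
By (5), it follows that $\mathbb E[\beta/k;z\ge1]\le9\,\mathbb E\beta+144/r$. Also by (5), $U\ge\frac12\mathbb EU$ implies $z\ge1$. By Cauchy–Schwarz, the left side of the lemma is at most $\mathbb E[\beta/k;z\ge1]\,\mathbb E[kG]$. Now apply (6). ∎

### A.2 Proof of Lemma 2

Let $P_{t,s}$ be the law of $(A_t,R_t)$ given $\mathcal H_t$ when the state is $s$. Let $\rho_t(a)=\sum_{b:a_t(b)=a}q_t(b)$ be its arm marginal. Define
$$\bar P_t=\sum_sq_t(s)P_{t,s},\qquad h_t(s)=H^2(P_{t,s},\bar P_t),\qquad \beta_t(s)=\frac{q_t(s)}{\rho_t(a_t(s))}\le1,$$
with $0/0=0$. The sum $\sum_s\beta_t(s)$ counts the arms of positive probability, so it is at most $\kappa$. Proposition 2(i) gives
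$$\sum_bq_t(b)\big(M_t(b,s)-\bar M_t(b)\big)^2\le4h_t(s).\tag{7}$$
Keeping only the terms with $a_t(b)=a_t(s)$ yields
$$q_t(s)\Delta_t(s)^2\le4\beta_t(s)h_t(s).\tag{8}$$

Let $q_t^+(s)=\mathbb P(S_t=s\mid\mathcal H_{t+1})$. If $q_t(s)=0$, then $q_t^+(s)=0$ and the one-step inequalities below are trivial. Otherwise, Bayes' rule gives $q_t^+(s)=q_t(s)\Lambda$, where $\Lambda=dP_{t,s}/d\bar P_t$ satisfies
$$\mathbb E_{\bar P_t}\Lambda=1,\qquad \mathbb E_{\bar P_t}(\sqrt\Lambda-1)^2=h_t(s),\qquad \mathbb E_{\bar P_t}\sqrt\Lambda=1-h_t(s)/2.\tag{9}$$
Let $J_t(s)=\mathbb P(S_{t+1}=s,\,S_t\ne s\mid\mathcal H_{t+1})$ for $t<n$, and $J_n(s)=0$. With $J_t=\sum_sJ_t(s)$,
$$q_{t+1}(s)\le q_t^+(s)+J_t(s),\qquad \sum_t\mathbb EJ_t=\bar L-1.\tag{10}$$
We omit the indices $t$ and $s$ when they are clear.

#### Part (a): Large probabilities

For $\eta\le\tau\le1$, define
$$F(0)=0,\qquad F'(u)=\int_u^\infty\frac{dy}{(y+\eta)(1+y/\tau)}.$$
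Splitting the integral at $\eta$ and $\tau$ shows that $0\le F'\le2+\log(\tau/\eta)$. For $q\ge\eta$, we have $q^2|F''(2q)|\ge\min\{q,\tau\}/9$. By Proposition 2(ii) and (9),
$$F(q)-\mathbb E[F(q^+)\mid\mathcal H_t]\ge\tfrac1{18}\min\{q,\tau\}\,h\,\mathbf 1\{q\ge\eta\}.$$
Sum over $t$ and $s$, and use $F\ge0$, $\sum_sF(q_1(s))\le F'(0)$ and (10). This gives
$$\sum_{t,s}\mathbb E\big[\min\{q,\tau\}h;\,q\ge\eta\big]\le18\big(2+\log(\tau/\eta)\big)\bar L.\tag{11}$$
Take $\tau=1/\kappa$. By (8) and $\beta\le 1$,
$$q|\Delta|\le2\sqrt{\beta qh}\le2\sqrt{\beta+\kappa q}\,\sqrt{\min\{q,\tau\}h}.$$
Since $\sum_s(\beta+\kappa q)\le2\kappa$, Cauchy–Schwarz and (11) prove (a).

#### Regret above the mean

Parts (b) and (c) share the next proposition. Let $c_\eta(u)=u\eta/(u+\eta)$. This function is increasing and $1$-Lipschitz. It satisfies $c_\eta(u)\le\min\{u,\eta\}$, and $u\le2c_\eta(u)$ for $u\le\eta$. When we change the measure, $q_t$, $q_t^+$, $J_t$ and the other posterior quantities remain the same functions of the history.

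**Proposition 3.** *Let $E$ be an event of positive probability determined by $S_{1:n}$, and let $Q=\mathbb P(\cdot\mid E)$. Let $I\subseteq[n]$ be an interval, $\eta>0$, and $U_t(s)=c_\eta(q_t(s))$. Then*
$$\sum_{t\in I}\sum_s\mathbb E_Q\big[U|\Delta|;\,U\ge\tfrac12\mathbb E_QU\big]\lesssim\sqrt{\kappa\ell|I|\Big(1+\sum_{t\in I}\mathbb E_QJ_t+m\eta\log\frac1{\mathbb P(E)}\Big)}.$$

*Proof.* Let $Q_t$ be the law of $(A_t,R_t)$ given $\mathcal H_t$ under $Q$. Since $dQ/d\mathbb P\le1/\mathbb P(E)$, the chain rule gives
$$\sum_t\mathbb E_Q\mathrm{KL}(Q_t\|\bar P_t)\le\log(1/\mathbb P(E)).\tag{12}$$
Fix $t$ and $s$. We verify (2) under $Q$, with $\mathcal F=\sigma(\mathcal H_t)$ and
$$W=c_\eta(q^+),\qquad Y=8\eta\,\mathrm{KL}(Q_t\|\bar P_t),\qquad G=\frac{Uh\eta}{2(q+\eta)}.$$
Write $\bar{\mathbb E}$ for expectation under $\bar P_t$. Put $\xi=W-U$ and $\zeta=2\sqrt U(\sqrt W-\sqrt U)$. Then $\zeta\le\xi\le\eta$ and $|\zeta|\le2|\xi|$.

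A direct calculation gives
$$c_\eta'(q)(q^+-q)-\xi=\frac{\xi^2(q^++\eta)}{\eta^2}\ge\frac{\xi^2}\eta.$$
Since $\bar{\mathbb E}q^+=q$, we get $\bar{\mathbb E}\xi^2\le-\eta\,\bar{\mathbb E}\xi$. Proposition 2(iii) with $\gamma=8\eta$ now gives $\mathbb E_{Q_t}\xi\le Y$. This is the first condition.

Next, $\bar{\mathbb E}\zeta^2\le4\bar{\mathbb E}\xi^2\le-4\eta\,\bar{\mathbb E}\zeta$. The same proposition gives $\mathbb E_{Q_t}\zeta\le Y+\frac12\bar{\mathbb E}\zeta$. The function $\chi(y)=\sqrt{c_\eta(y^2)}$ is concave on $[0,\infty)$, and $y\chi'(y)=\chi(y)\,\eta/(y^2+\eta)$. Its tangent at $\sqrt q$, together with (9), gives
$$\bar{\mathbb E}\sqrt W\le\sqrt U\Big(1-\frac{h\eta}{2(q+\eta)}\Big).$$
Hence $\bar{\mathbb E}\zeta\le-2G$, which proves the second condition.

By (8) and $U/q=\eta/(q+\eta)$, we have $U^2\Delta^2\le8\beta G$. Lemma 1, with $\Psi$ computed under $Q$, therefore gives
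$$\Big(\mathbb E_Q\big[U|\Delta|;U\ge\tfrac12\mathbb E_QU\big]\Big)^2\lesssim\Big(\mathbb E_Q\beta+\frac1r\Big)\big(\Psi(U)-\Psi(W)+2\ell\,\mathbb E_QY\big).$$
Over $t\in I$ and $s\in\mathcal S$, the first factors sum to at most $2\kappa|I|$. By (1) and (10),
$$\Psi(U_{t+1}(s))\le\Psi(W_t(s))+\ell\,\mathbb E_QJ_t(s),\qquad \sum_s\Psi(U_{\min I}(s))\le\ell.$$
By telescoping and (12), the second factors sum to at most
$$\ell\Big(1+\sum_{t\in I}\mathbb E_QJ_t+16m\eta\log\frac1{\mathbb P(E)}\Big).$$
Cauchy–Schwarz completes the proof. ∎

We also need to pass from the regret above the mean to the whole regret. Fix $t,s$, and let $T=\{q_t(s)\ge\eta'\}$ for some $\eta'\ge0$. Let $T_+=\{U\ge\frac12\mathbb E_QU\}$, and note that $\mathbb E_QU\le2\mathbb E_Q[U;T_+]$. Since $U$ is increasing in $q$, one of $T$ and $T_+$ contains the other. In both cases, $\mathbb E_Q[U;T]\le2\mathbb E_Q[U;T\cap T_+]$. Multiply by $|d|$, where $d$ is any constant, and use the triangle inequality on both sides. This gives
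$$\mathbb E_Q[U|\Delta|;T]\le2\,\mathbb E_Q[U|\Delta|;T_+]+3\,\mathbb E_Q[U|\Delta-d|;T].\tag{13}$$

#### Part (b): Small probabilities

Let $U=c_{\eta_0}(q)$, so that $\mathcal B([0,\eta_0))\le2\sum_{t,s}\mathbb E[U|\Delta|]$.

*One interval.* Let $E$ be an event of probability $\pi>0$, determined by $S_{1:n}$, on which $S_t=s'$ for all $t\in I$. Let $Q=\mathbb P(\cdot\mid E)$. For $t\in I$ we have $Q_t=P_{t,s'}$, so (12) gives
$$\sum_{t\in I}\mathbb E_Qh_t(s')\le\log(1/\pi).$$
The number $d_t(s)=M_t(s,s)-M_t(s,s')$ is deterministic, and $\Delta_t(s)-d_t(s)=M_t(s,s')-\bar M_t(s)$. By $U\le\min\{q,\eta_0\}$, Cauchy–Schwarz and (7),
$$\sum_sU_t(s)|\Delta_t(s)-d_t(s)|\le2\sqrt{m\eta_0\,h_t(s')}.$$
Since $m\eta_0=1/\lambda$, the $Q$-expectations of these errors sum over $I$ to at most $2\sqrt{|I|\log(1/\pi)/\lambda}$. Apply (13) with $\eta'=0$, and then Proposition 3. We get
$$\sum_{t\in I}\sum_s\mathbb E_Q[U|\Delta|]\lesssim\sqrt{\kappa\ell|I|\Big(1+\sum_{t\in I}\mathbb E_QJ_t+\frac1\lambda\log\frac1\pi\Big)}.\tag{14}$$

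*Dyadic cover.* Let $N$ be the smallest power of two with $N\ge n/\bar L$. At level $j=0,\dots,\log_2N$, divide $[n]$ into consecutive intervals of length $2^{-j}N$, the last possibly shorter. Each interval at level $j\ge1$ lies in one parent interval at level $j-1$.

For a level-$j$ interval $I$ and a state $s'$, let $E_{j,I,s'}$ be the event that the state equals $s'$ throughout $I$ and, if $j\ge1$, is not constant on the parent of $I$. For each $t$, the events $E_{j,I,s'}$ with $t\in I$ partition the sample space. We discard those of probability zero.

Fix $j$. In the following sums, $(I,s')$ ranges over level $j$, with $\pi=\mathbb P(E_{j,I,s'})$ and $Q=\mathbb P(\cdot\mid E_{j,I,s'})$. We have
$$\sum\pi\le2\bar L,\qquad \sum\pi|I|\le2^{2-j}n,\qquad \sum\pi\sum_{t\in I}\mathbb E_QJ_t\le\bar L.$$
For $j=0$, the first bound holds because $\lceil n/N\rceil\le2\bar L$. For $j\ge1$, it holds because the parents are disjoint, and each non-constant parent contains a change and has at most two children. The second bound follows from the first and $N\le2n/\bar L$. The third follows from the partition property and (10).

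There are at most $2^{j+1}m\bar L$ pairs $(I,s')$. Applying $\pi\log(1/\pi)\le\pi\log(1/c)+c$ with $c=2^{-j}/m$ gives
$$\sum\pi\log(1/\pi)\le2\bar L(j+\lambda).$$

Multiply (14) by $\pi$, sum within each level by Cauchy–Schwarz, and then sum over the levels:
$$\sum_{t,s}\mathbb E[U|\Delta|]\lesssim\sum_{j\ge0}\sqrt{\kappa\ell\,2^{-j}n\,(2j+5)\bar L}\lesssim\sqrt{\kappa\ell n\bar L}.$$
This proves (b).

#### Part (c): Intermediate probabilities

Let $\mathcal T_t=\{s:q_t(s)\ge\eta_0\}$ and $\mathcal I_t=\sum_{s\in\mathcal T_t}q_t(s)h_t(s)$. By (11) with $\eta=\eta_0$ and $\tau=1$,
$$\sum_t\mathbb E\mathcal I_t\lesssim\lambda\bar L.\tag{15}$$
Fix $t$ and put $\alpha_s=\mathbb P(s\in\mathcal T_t)$. Call $s$ *rare* if $\alpha_s<\lambda^{-2}$, and *frequent* otherwise. This classification is deterministic.

*Rare states.* By (8) and Cauchy–Schwarz,
$$\sum_{s\text{ rare}}\mathbb E[q|\Delta|;s\in\mathcal T_t]\le2\sqrt{m\lambda^{-2}\,\mathbb E\mathcal I_t}.\tag{16}$$

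*Frequent states.* Take an independent copy of the whole interaction, including the states, and mark it by primes. The contexts are fixed, so both runs have the same matrix $M_t$. Let $Z=\mathcal T_t\cap\mathcal T_t'$. For every $b\in Z$,
$$\Delta_t(s)-\Delta_t'(s)=\big(M_t(s,b)-\bar M_t(s)\big)-\big(M_t(s,b)-\bar M'_t(s)\big).$$
Applying (7) in both runs gives
$$\eta_0\sum_{s\in Z}\big(\Delta_t(s)-\Delta_t'(s)\big)^2\le8\big(h_t(b)+h_t'(b)\big).$$
Multiply by $\eta_0$ and sum over $b\in Z$. By Cauchy–Schwarz,
$$\Big(\eta_0\sum_{s\in Z}|\Delta-\Delta'|\Big)^2\le\eta_0^2|Z|\sum_{s\in Z}(\Delta-\Delta')^2\le8(\mathcal I_t+\mathcal I_t').\tag{17}$$

For frequent $s$, let $d_s=\mathbb E[\Delta_t(s)\mid s\in\mathcal T_t]$. Jensen's inequality over the second run gives
$$\alpha_s\,\mathbb E[|\Delta-d_s|;s\in\mathcal T_t]\le\mathbb E[|\Delta-\Delta'|;s\in Z].$$
Now let $U=c_{1/m}(q)\le1/m$. By (17) and $\alpha_s\ge\lambda^{-2}$,
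$$\sum_{s\text{ frequent}}\mathbb E[U|\Delta-d_s|;s\in\mathcal T_t]\le\frac{4\lambda^2}{m\eta_0}\sqrt{\mathbb E\mathcal I_t}=4\lambda^3\sqrt{\mathbb E\mathcal I_t}.\tag{18}$$

*Summation.* In the intermediate range, $q\le2U$. For the frequent states, apply (13) with $Q=\mathbb P$, $\eta'=\eta_0$ and $d=d_s$. Bound the sum of its first terms by Proposition 3, with $I=[n]$, $\eta=1/m$, and $E$ the whole space. Bound the other terms by (16) and (18), and sum them over $t$ using (15) and Cauchy–Schwarz. The result is
$$\mathcal B([\eta_0,1/m))\lesssim\sqrt{\kappa\ell n\bar L}+\sqrt{(m/\lambda)\,n\bar L}+\sqrt{\lambda^7n\bar L}.$$
Since $(1+\log m)^8\lesssim m$, we have $\lambda^7\lesssim m/\lambda$. This proves (c). ∎

### A.3 Proof of Theorem 1

By Proposition 1, $\mathcal{BR}(n)\le\mathcal B([0,1])$.

If $\kappa\ge m/\lambda$, add the three parts of Lemma 2, with $\eta=1/m$ in (a). Each is $O(\sqrt{\kappa\ell n\bar L})$.

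If $\kappa<m/\lambda$, then $\lambda<r$ and $1/(\kappa\eta_0)=r\lambda\le r^2$. Part (a) with $\eta=\eta_0$ and part (b) give the same bound.

Finally, $\ell\le3\log(em/\kappa)$ and $\kappa\log(em/\kappa)\le m$. Undoing the normalization multiplies the regret by $\nu$. ∎

### A.4 Proof of Theorem 2

Fix $\epsilon\in(0,1]$, and let $g_j=2^j\epsilon$ for the integers $j\ge0$ with $2^j\epsilon\le1$. Write $\omega=(s,\theta)$. Let $\pi_t$ and $\pi_t^+$ be the laws of $(S_t,\theta_*)$ given $\mathcal H_t$ and $\mathcal H_{t+1}$, respectively.

*The potential.* Fix a context $x$. Let $\mu_a(\omega)=\mu(a,x,s;\theta)$, and let $a(\omega)$ be the best arm. A *cell* is a triple $c=(a,j,i)$, where $0\le i\le1/g_j$ is an integer. It defines two sets,
$$N_c=\{\omega:\mu_a(\omega)\in[ig_j,(i+1)g_j)\},$$
$$O_c=\{\omega:a(\omega)=a,\ \mu_a(\omega)\in[(i+2)g_j,(i+5)g_j)\}.$$
For a belief $\pi$, put
$$w_c=\pi(N_c),\qquad o_c=\pi(O_c),\qquad \rho_a=\pi(\{\omega:a(\omega)=a\})\ge o_c,$$
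$$\tilde w_c=w_c+4^{-j},\qquad z_c=K2^jo_c,\qquad F_c(\pi)=\frac{\tilde w_c}{g_j}\log\frac{1+z_c}{\tilde w_c^2}.$$
Let $\Phi_x=\sum_cF_c$ and $\Phi=\sum_{x\in\mathcal X}\Phi_x$.

*The potential is Lipschitz.* The derivative of $\Phi_x$ at $\pi$ in the direction of a signed measure is the integral of
$$\Gamma(\omega)=\sum_{c:\,\omega\in N_c}\frac{\partial F_c}{\partial w_c}+\sum_{c:\,\omega\in O_c}\frac{\partial F_c}{\partial o_c}$$
against that measure. The first sum has one term for each pair $(a,j)$. Its absolute value is
$$g_j^{-1}\big|\log(1+z_c)-2\log\tilde w_c-2\big|\le g_j^{-1}\big(\log(1+K2^j\rho_a)+3j+4\big).$$
By Jensen's inequality over $a$, these terms add up to at most $\frac K\epsilon\sum_j2^{-j}(4j+5)\le18K/\epsilon$.

In the second sum, $0\le\partial F_c/\partial o_c\le K\tilde w_c/\epsilon$. All its cells have $a=a(\omega)$, and there are at most three for each $j$. For a fixed $j$, their sets $N_c$ are disjoint and lie in
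$$\{\omega':g_j<\mu_a(\omega)-\mu_a(\omega')<5g_j\}.$$
Each $\omega'$ belongs to this set for at most three values of $j$. So the $\tilde w_c$ in the second sum add up to at most $3+3\sum_j4^{-j}\le7$.

Thus $|\Gamma|\le25K/\epsilon$ at every belief. Integrating along a line segment gives
$$|\Phi(\pi)-\Phi(\pi')|\le\frac{25K|\mathcal X|}{\epsilon}\|\pi-\pi'\|_1.$$
Any two beliefs are at distance at most $2$, and $\|\pi_{t+1}-\pi_t^+\|_1\le2\,\mathbb P(S_{t+1}\ne S_t\mid\mathcal H_{t+1})$. Telescoping yields
$$\sum_t\mathbb E[\Phi(\pi_t)-\Phi(\pi_t^+)]\le50K|\mathcal X|\bar L/\epsilon.\tag{19}$$

*Decrease in one cell.* Condition on $\mathcal H_t$ and take $\pi=\pi_t$. Let $\bar P$ be the law of $(A_t,R_t)$. Let $P_N$ and $P_O$ be its laws given $(S_t,\theta_*)\in N_c$ and $(S_t,\theta_*)\in O_c$. For a set of zero mass, use $\bar P$ instead. Dropping the index $c$, define
$$P^{(1)}=\frac{wP_N+4^{-j}\bar P}{\tilde w},\qquad P^{(2)}=\frac{\bar P+zP_O}{1+z}.$$
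By Bayes' rule, the observation multiplies $\tilde w$ by $dP^{(1)}/d\bar P$ and multiplies $1+z$ by $dP^{(2)}/d\bar P$. Therefore
$$D_c:=F_c(\pi_t)-\mathbb E[F_c(\pi_t^+)\mid\mathcal H_t]=\frac{\tilde w}{g_j}\Big(\mathrm{KL}(P^{(1)}\|P^{(2)})+\mathrm{KL}(P^{(1)}\|\bar P)\Big)\ge0.$$
This holds for the cells of every context.

From now on, consider the cells of the current context $X_t$. All the laws above then have arm marginal $\rho$. We claim that
$$w\ge4^{-j}\quad\Longrightarrow\quad128D_c\ge g_j\,w\,\rho_a\min\{1,z\}^2.\tag{20}$$
We may assume that $o>0$. Let $u_N,u_O,\bar u,u_1,u_2$ be the mean rewards of arm $a$ under $P_N,P_O,\bar P,P^{(1)},P^{(2)}$. Then
$$u_O-u_N\ge g_j,\qquad u_1-\bar u=\frac w{\tilde w}(u_N-\bar u),\qquad u_2-\bar u=\frac z{1+z}(u_O-\bar u).$$
Since $w/\tilde w\ge1/2$, one of $|u_1-\bar u|$ and $|u_2-\bar u|$ is at least $g_j\min\{1,z\}/4$. Hence
$$(u_1-u_2)^2+(u_1-\bar u)^2\ge g_j^2\min\{1,z\}^2/32.$$
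Proposition 2(i) now gives (20).

*Regret in one round.* The conditional regret is $\mathbb E[\mu_{a(\omega)}(\omega)-\mu_{a(\omega)}(\omega')]$, where $\omega,\omega'$ are independent with law $\pi_t$. If this difference lies in $[2g_j,4g_j)$, then $(\omega,\omega')\in O_c\times N_c$ for some cell $c=(a(\omega),j,i)$. So the conditional regret is at most
$$2\epsilon+4\sum_cg_jw_co_c.$$
For each $j$ we have $\sum_{a,i}o_c\le3$. The cells with $w_c<4^{-j}$ therefore contribute at most $3\epsilon\sum_j2^{-j}\le6\epsilon$ to the sum.

For any other cell, let $y=K2^j\rho_a\ge z$. By (20),
$$g_jwo-128D_c\le\frac{\epsilon w}K\big(z-y\min\{1,z\}^2\big)\le\frac{\epsilon w}K\min\{y,1/y\}.$$
Indeed, the bracket is nonpositive if $z\ge1$, and otherwise it equals $z-yz^2\le\min\{y,1/(4y)\}$. For fixed $a$ and $j$, the $w_c$ sum to $1$. For fixed $a$, the value $y$ doubles with $j$, so $\sum_j\min\{y,1/y\}\le4$. The right sides thus add up to at most $4\epsilon$.

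The conditional regret is therefore at most $42\epsilon+512\sum_cD_c$. The cells of the other contexts have $D_c\ge0$, so (19) gives
$$\mathcal{BR}(n)\lesssim\epsilon n+K|\mathcal X|\bar L/\epsilon.$$
Choose $\epsilon=\sqrt{K|\mathcal X|\bar L/n}$. If this exceeds $1$, use $\mathcal{BR}(n)\le n$ instead. Undoing the normalization proves the theorem. ∎

### A.5 Proof of Theorem 3

Identify $\kappa^d$ of the states with $[\kappa]^d$. Any remaining states are absorbing and have zero initial probability. The first state is uniform on $[\kappa]^d$. Before each later round, the state is redrawn uniformly with probability $p$. The contexts are independent and uniform on $[d]$. The reward of arm $a$ in context $x$ and state $s$ is $\mathcal N(\gamma\mathbf 1\{a=s_x\},1)$, where
$$\gamma=\tfrac13\min\Big\{1,\sqrt{\kappa d\tilde L/n}\Big\}.$$

Fix an algorithm and a round $t$. Condition on the contexts, the times of the draws, the history before the latest draw, and all coordinates of $S_t$ except coordinate $X_t$. That coordinate is the optimal arm, and it remains uniform on $[\kappa]$. Let $u$ be the number of rounds with context $X_t$ that come after the latest draw and before round $t$.

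Let $P_y$ be the conditional law of the interaction up to $A_t$ when the optimal arm is $y$. Let $P_0$ be its law when all arms have mean zero in those $u$ rounds. If $N_y$ counts the pulls of $y$ in those rounds, then $\mathrm{KL}(P_0\|P_y)=\gamma^2\mathbb E_0N_y/2$. By Pinsker's and Jensen's inequalities,
$$\frac1\kappa\sum_{y=1}^\kappa P_y(A_t=y)\le\frac1\kappa+\frac\gamma2\sqrt{\frac u\kappa}.$$

Now remove the conditioning. Since
$$\mathbb Eu\le\frac{\min\{n,1/p\}}d\le\frac{2n}{d\tilde L},$$
the probability of pulling the optimal arm is at most $\frac12+\frac{\sqrt2}6<\frac34$. Every round therefore has expected regret at least $\gamma/4$. Summing over the $n$ rounds proves the theorem. ∎
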